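# Single-constraint mixed-integer recourse models: convexity and nuclei

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider recourse models with one covering constraint, integer batch sizes, positive costs, at most one continuous variable, and a non-convex value function. The right-hand side is random with finite mean. For simple integer recourse, the distributions that make the expected value function convex are known to be the mixtures of translates of one distribution, the *nucleus*. We ask which other models have a nucleus.

We prove that a nucleus exists if and only if, after deleting redundant batch types, both the batch prices and the unit prices form divisibility chains. In a pure integer model without a nucleus, not even countably many distributions generate all convexifying ones.

Finally, for one batch type and one continuous variable we describe all convexifying distributions. If the ratio of the two unit prices is $p/m<1$ in lowest terms, exactly $\frac1{p+m}\binom{p+m}{p}$ generators are needed. If it is irrational, no countable family suffices.

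## 1 Introduction

A recourse model with one covering constraint has the form
$$\inf_x\{cx+Q(Tx):x\in\mathcal X\},\qquad Q(z):=\mathbb E_\xi[v(\xi-z)],$$
where $\xi$ is a random variable with finite mean and
$$v(s):=\min\Big\{ry_0+\sum_{j=1}^nq_jy_j:\ y_0+\sum_{j=1}^nw_jy_j\ge s,\ y_0\in\mathbb R_+,\ y_1,\dots,y_n\in\mathbb Z_+\Big\}.\tag{1}$$
A batch of type $j$ has size $w_j\in\{1,2,\dots\}$, price $q_j>0$, and unit price $q_j/w_j$. The continuous variable has unit price $r\in(0,\infty]$. The value $r=\infty$ means that it is absent, and the model is then called *pure integer*. Throughout we assume
$$\lambda:=\min_jq_j/w_j<r,$$
since otherwise $v(s)=rs^+$. Our results apply row by row to separable models.

The case $v(s)=\lceil s\rceil^+$ is the surplus term of simple integer recourse. Klein Haneveld, Stougie and van der Vlerk [7] showed, within a class of densities of bounded variation, that $Q$ is then convex if and only if $\xi$ is distributed as the sum of a uniform variable on a unit interval and an independent variable. They called the uniform density the nucleus of this class of distributions. The description underlies their convex approximations and the distributionally robust models of [3].

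Van der Vlerk [13] carried these approximations over to mixed-integer models with one constraint, by relating the value function to that of simple integer recourse. Later work bounds the error of convex approximations for general models, see [12, 9]. Convexity of integer value functions on translates of a lattice is studied in [11]. We know of no earlier description of all convexifying distributions for models of type (1) other than simple integer recourse.

In this paper we ask whether the existence of a nucleus is typical, and what replaces it when it fails. After the preliminaries in Section 2, we determine in Section 3 all models (1) that have a nucleus. The main step shows that a nucleus must tile the half-line together with the increments of $v$. Such tilings are related to factorizations of the uniform distribution [8, 10] and to mixed radix number systems [4]. We also show that, for pure integer models, the distributions that give convexity for all prices have a nucleus exactly when the batch sizes form a divisibility chain.

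Section 4 proves that a pure integer model needs either one generator or uncountably many. In Section 5 we find that intermediate values do occur once a continuous variable is present: with one batch type and a rational price ratio, the number of generators is a rational Catalan number. Section 6 summarizes the results and states what remains open.

## 2 Preliminaries

We write $U_M$ for the uniform law on $[0,M]$, $\tau_a$ for translation of a measure by $a$, and $\mathrm{Leb}$ for Lebesgue measure.

### 2.1 The value function

Let $N$ be the size of a batch type with unit price $\lambda$. The first lemma collects standard facts, cf. [6].

**Lemma 2.1**

(i) *The function $v$ is nondecreasing, left-continuous and subadditive. It vanishes on $(-\infty,0]$, satisfies $\lambda s^+\le v(s)\le\lambda(s^++N)$, and is not convex.*

(ii) *For all $s$ we have $0\le v(s)-v(s-N)\le\lambda N$. The second inequality is an equality for $s>s_0:=(\max_jw_j)(1+\sum_jw_j)$.*

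(iii) *If $r=\infty$, then $v(s)=v(\lceil s\rceil)$. If $r<\infty$, then $v$ is continuous and piecewise linear with slopes $0$ and $r$, and $v(s)=rs$ for small $s\ge0$.*

PROOF. Locally, $v$ is the minimum of finitely many functions $qy+r(s-wy)^+$, where $\infty\cdot0=0$. This gives (iii), monotonicity and left-continuity. Adding feasible solutions gives subadditivity. The bounds follow from the definition of $\lambda$ and from using batches of size $N$ only. Since $v(0)=0$, $v(N)=\lambda N$, and $v(s)>\lambda s$ for small $s>0$, the function is not convex.

The inequalities in (ii) follow from (i). At no extra cost, $N$ batches of type $j$ can be replaced by $w_j$ batches of the chosen type, and $N$ units of $y_0$ by one such batch. So for $s>s_0$ some optimal solution uses the chosen type. Removing one of these batches gives $v(s-N)\le v(s)-\lambda N$. □

We denote by $dv$ the measure on $\mathbb R_+$ with $dv([a,b))=v(b)-v(a)$.

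### 2.2 Convexifying distributions

It is convenient to work with the law $\nu$ of $-\xi$, because then $Q(z)=(v*\nu)(-z)$. The number of generators is unaffected by this reflection. Moreover, every class that we describe explicitly is invariant under it.

**Definition 2.1** Let $\mathcal C(v)$ be the set of probability laws $\nu$ with finite mean such that $v*\nu$ is convex. A finite or countable family $(\mu_i)$ in $\mathcal C(v)$ *generates* $\mathcal C(v)$ if every $\nu\in\mathcal C(v)$ can be written as
$$\nu=\sum_i\mu_i*G_i$$
with nonnegative measures $G_i$. A single law that generates $\mathcal C(v)$ is a *nucleus*. We use the same terms for intersections of such classes.

Conversely, any such sum that is a probability law with finite mean belongs to $\mathcal C(v)$.

For a finite signed measure $\nu$ with finite first absolute moment, define
$$K\nu:=\lambda^{-1}(v*\nu)''$$
in the sense of distributions. If $K\nu$ is a finite measure and $G$ is another finite signed measure with finite first absolute moment, Fubini's theorem gives
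$$K(\nu*G)=(K\nu)*G.\tag{2}$$

The next lemma is the counterpart of the continuous recourse representation in [7, Theorem 4.1].

**Lemma 2.2** *A law $\nu$ with finite mean belongs to $\mathcal C(v)$ if and only if $K\nu\ge0$. In that case $K\nu$ is a probability law with finite mean, and*
$$(v*\nu)(t)=\lambda\int(t-y)^+\,K\nu(dy),\qquad t\in\mathbb R.\tag{3}$$

PROOF. The function $F=v*\nu$ is left-continuous. If it agrees almost everywhere with a convex function, it therefore agrees with it everywhere. This proves the equivalence.

By Lemma 2.1, $F(t)-\lambda t^+$ is bounded and $F(t)\to0$ as $t\to-\infty$. So if $F$ is convex, $F'_+/\lambda$ is a distribution function, and integration gives (3). Finiteness of $F(0)$ shows that the negative part of $K\nu$ has finite mean. Boundedness of $F(t)-\lambda t$ for $t\ge0$ shows the same for the positive part. □

We also need one well-behaved convexifying law. Using a slowly varying kernel to obtain a nonnegative convolution is a classical device, see e.g. [5].

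**Lemma 2.3** *Let $v_1,\dots,v_t$ be value functions (1) with the same batch sizes, and let $K_1,\dots,K_t$ be their operators. There is a law $\nu_0\in\bigcap_i\mathcal C(v_i)$ whose characteristic function has only isolated zeros, such that $\nu_0$ and all $K_i\nu_0$ have finite third absolute moments.*

PROOF. Let $M$ be a common multiple of the sizes. Almost everywhere,
$$(v_i*U_M)'(s)=\frac{v_i(s)-v_i(s-M)}{M}.\tag{4}$$
By Lemma 2.1(ii), $K_iU_M$ is therefore a signed measure with compact support and total mass one.

Let $\phi(s)=\frac\varepsilon2e^{-\varepsilon|s|}$. As $\varepsilon\downarrow0$ we have $K_iU_M*\phi=(1+O(\varepsilon))\phi$, uniformly on $\mathbb R$. Hence $\nu_0=U_M*\phi$ has the stated properties for small $\varepsilon$. □

## 3 Models with a nucleus

### 3.1 A criterion

Membership of $\mathcal C(v)$ imposes two constraints, $\nu\ge0$ and $K\nu\ge0$. We show that a nucleus exists only if the second implies the first. The tool is the following lemma, proved in Appendix A.1.

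**Lemma 3.1** *Consider finitely many probability laws $\kappa$ with finite third absolute moments, none of them a point mass. There is a function $G$, negative on an interval, with $\int G=1$ and $\int(1+|s|)|G(s)|\,ds<\infty$, such that $\kappa*G\ge0$ for each of these laws.*

**Theorem 3.1**

(i) *A law $\mu\in\mathcal C(v)$ is a nucleus if and only if $K\mu$ is a point mass.*

(ii) *In the setting of Lemma 2.3, if $\mu$ is a nucleus of $\bigcap_i\mathcal C(v_i)$, then $K_i\mu$ is a point mass for some $i$.*

PROOF. Suppose that $K\mu$ is a point mass, which after a translation is $\delta_0$. For every $\nu\in\mathcal C(v)$, (2) gives
$$\nu=K\mu*\nu=K(\mu*\nu)=\mu*K\nu .$$
So $\mu$ is a nucleus. It remains to prove (ii), which contains the other half of (i).

Write the law of Lemma 2.3 as $\nu_0=\mu*G_0$. Then $K_i\nu_0=K_i\mu*G_0$. A convolution factor of a law with finite third absolute moment also has one, so this holds for $\mu$ and all $K_i\mu$. Moreover, the characteristic function of $\mu$ has only isolated zeros. Since $v_1$ is not convex, $\mu$ is not a point mass.

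Suppose that no $K_i\mu$ is a point mass. Apply Lemma 3.1 to $\mu,K_1\mu,\dots,K_t\mu$. Then $\mu*G$ is a probability law with finite mean, and $K_i(\mu*G)\ge0$ for all $i$. Hence $\mu*G=\mu*G'$ for a nonnegative measure $G'$. The Fourier transforms of $G$ and $G'$ agree on a dense set, so $G=G'$. This is impossible, since $G$ is negative on an interval. □

By (3), the condition $K\mu=\delta_0$ means that $(v*\mu)(s)=\lambda s^+$, or equivalently
$$dv*\mu=\lambda\,\mathrm{Leb}|_{\mathbb R_+}.\tag{5}$$
Thus a nucleus turns $v$ exactly into its LP relaxation.

**Lemma 3.2** *If a law $\mu$ satisfies* (5), *then it is concentrated on $[0,N)$.*

PROOF. We have $(v*\mu)(0)=0$ and $v>0$ on $(0,\infty)$, so $\mu$ has no mass on $(-\infty,0)$. Put $D(s)=v(s)-v(s-N)$. Then
$$\int D(N-y)\,\mu(dy)=\lambda N .$$
The integrand is at most $\lambda N$ by Lemma 2.1(ii), and it vanishes for $y\ge N$. Hence $\mu([N,\infty))=0$. □

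### 3.2 Chains

**Definition 3.1** Batch types $(w_1,q_1),\dots,(w_k,q_k)$, with $k\ge1$, form a *chain* if the ratios
$$c_j:=\frac{q_{j+1}}{q_j},\qquad d_j:=\frac{q_j/w_j}{q_{j+1}/w_{j+1}},\qquad 1\le j<k,$$
are integers $\ge2$. If $r<\infty$, we also require that $d_0:=rw_1/q_1$ is an integer $\ge2$.

So each batch price divides the next one, and each unit price is a multiple of the next one. Note that $w_{j+1}=c_jd_jw_j$.

**Lemma 3.3** *Let $v$ be the value function of a chain, where real sizes are allowed. Put $\rho=q_1\delta_0$ if $r=\infty$, and $\rho=r\,\mathrm{Leb}|_{[0,q_1/r)}$ otherwise. Then*
$$dv=\rho*\sum\delta_{i_1w_1+\dots+i_kw_k},\tag{6}$$
*where the sum runs over the integers $0\le i_j<c_j$ for $j<k$, and $i_k\ge0$. Moreover,* (5) *holds for the law $\mu$ of*
$$\zeta_0+\sum_{j=1}^{k-1}c_jw_jZ_j.\tag{7}$$
*Here the terms are independent and $Z_j$ is uniform on $\{0,\dots,d_j-1\}$. If $r=\infty$, then $\zeta_0$ has law $U_{w_1}$; otherwise $\zeta_0=(q_1/r)Z_0$.*

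PROOF. Let $v_j$ be the value function when only the first $j$ batch types and $y_0$ are available, so that $v_0(s)=rs^+$. We claim that
$$v_j(iw_j+s)=iq_j+\min\{v_{j-1}(s),q_j\},\qquad i\in\mathbb Z_+,\ 0\le s<w_j.\tag{8}$$
For $j=1$ and $r=\infty$ this is clear. In the other cases we have, by induction, $v_{j-1}(s+w_j)=v_{j-1}(s)+d_{j-1}q_j$ for $s\ge0$. Since $d_{j-1}>1$, it is optimal to use $i$ or $i+1$ batches of type $j$. This gives (8).

By (8), $dv_j$ is $w_j$-periodic on $\mathbb R_+$. Its first period is $\rho$ if $j=1$. For $j>1$, its first period is the restriction of $dv_{j-1}$ to $[0,c_{j-1}w_{j-1})$, because $v_{j-1}(c_{j-1}w_{j-1})=q_j$. This proves (6).

The convolution of $\rho$ with the law of $\zeta_0$ is a multiple of $U_{w_1}$. Convolving $U_{w_j}$ with $\sum_{0\le i<c_j}\delta_{iw_j}$ and with the law of $c_jw_jZ_j$ gives a multiple of $U_{w_{j+1}}$. Hence $dv*\mu$ is a multiple of $\mathrm{Leb}|_{\mathbb R_+}$. The factor is the asymptotic slope $\lambda$ of $v$. □

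For the converse we write $A\oplus P=\mathbb Z_+$ if $A,P\subset\mathbb Z_+$ and every nonnegative integer has a unique representation $a+p$ with $a\in A$, $p\in P$. The next lemma is proved in Appendix A.2.

**Lemma 3.4** *If* (5) *has a solution $\mu$, then there are sets with $A\oplus P=\mathbb Z_+$ and $P$ finite, and a number $\ell>0$, such that*
$$dv=\rho*\sum_{a\in A}\delta_{a\ell}.$$
*If $r=\infty$, then $\ell=1$ and $\rho=v(1)\delta_0$. If $r<\infty$, then $\rho=r\,\mathrm{Leb}|_{[0,\ell)}$ and $1\in P$.*

We quote de Bruijn's classification of such pairs in the form that we need.

**Lemma 3.5** (de Bruijn [4]) *Let $A\oplus P=\mathbb Z_+$ with $P$ finite. There are integers $k\ge1$, $u_1\ge1$ and $c_j,d_j\ge2$ for $1\le j<k$ such that, with $u_{j+1}=c_jd_ju_j$,*
$$A=\Big\{\sum_{j=1}^k i_ju_j:\ 0\le i_j<c_j\ (j<k),\ i_k\ge0\Big\},$$
*where the $i_j$ are integers. Moreover, $u_1\ge2$ if $1\in P$.*

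**Theorem 3.2** *The class $\mathcal C(v)$ has a nucleus if and only if some of the batch types in* (1) *form a chain and the others can be deleted without changing $v$. In that case the law of* (7) *is a nucleus.*

PROOF. Sufficiency follows from Lemma 3.3 and Theorem 3.1.

Conversely, suppose that a nucleus exists. After a translation it satisfies (5). By Lemmas 3.4 and 3.5, $dv$ has the form (6) for the chain with
$$w'_j=\ell u_j,\qquad q'_1=\rho(\mathbb R),\qquad q'_{j+1}=c_jq'_j.$$
If $r<\infty$, this chain has $d_0=u_1\ge2$. So $v$ is the value function of this chain. It remains to show that each $(w'_j,q'_j)$ is a batch type of the given model.

Define $v_j$ for this chain as in Lemma 3.3. We use three facts:

(a) If $v(s)<q'_j$, then $v(s)=v_{j-1}(s)$, since batches of price at least $q'_j$ cannot be used.

(b) $v_{j-1}(w'_j)>q'_j$, by (8) and $d_{j-1}>1$, or trivially if $j=1$ and $r=\infty$.

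(c) $v(s)>q'_j$ for $s>w'_j$, since $v_j(s)>q'_j$ by (8) and all later batch types cost more than $q'_j$.

By (a) and (b), $v(w'_j)=q'_j$. Take an optimal solution of the given model at $s=w'_j$. Suppose that it is not a single batch. Then it splits into two nonzero solutions, each costing less than $q'_j$, which cover amounts $s'$ and $s''$ with $s'+s''\ge w'_j$. By (a),
$$v_{j-1}(w'_j)\le v_{j-1}(s')+v_{j-1}(s'')=v(s')+v(s'')\le q'_j,$$
contradicting (b). So the solution is a single batch of price $q'_j$. By (c), its size is $w'_j$. □

**Example 3.1** Let $r=\infty$. Single units cost $1$, and packs of six cost $q\in(1,6)$. Neither type is redundant, so a nucleus exists only for $q=2$ and $q=3$. For $q=2$ it is the uniform law on $[0,1]\cup[2,3]\cup[4,5]$. For $q=3$ it is the uniform law on $[0,1]\cup[3,4]$. ◁

### 3.3 Convexity for all prices

For simple integer recourse the convexifying class does not depend on the price. This suggests a second question. Let $r=\infty$, fix sizes $w_1<\dots<w_n$, and let $v_q$ be the value function for the price vector $q$. Define $\mathcal C_w:=\bigcap_{q>0}\mathcal C(v_q)$.

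**Theorem 3.3** *The class $\mathcal C_w$ has a nucleus if and only if $w_j$ divides $w_{j+1}$ for all $j<n$. In that case $U_{w_n}$ is a nucleus.*

PROOF. Put $M=w_n$. Any batch type can be made redundant by giving it a high price. So $\mathcal C_w\subset\mathcal C(\lceil s/M\rceil^+)$, and the latter class has nucleus $U_M$ by Theorem 3.2.

Suppose that each size divides the next. Then any collection of batches of total size at least $M$ contains a subcollection of total size exactly $M$, obtained by taking the largest batches first. Hence $v_q(s+M)=v_q(s)+v_q(M)$ for $s\ge0$. It follows that the right-hand side of (4) is nondecreasing. So $U_M\in\mathcal C_w$, and it is a nucleus.

For the converse we first reduce to finitely many price vectors. Let $M'$ be a common multiple of the sizes. By Lemma 2.1(ii), $v_q$ depends linearly on $\lambda(q)$ and $v_q(1),\dots,v_q(s_0+M')$. Each of these numbers is a minimum of finitely many linear functions of $q$. So $\mathbb R^n_+$ is a finite union of polyhedral cones on each of which $q\mapsto v_q$ is linear. Therefore $\mathcal C_w$ is the intersection of the classes $\mathcal C(v_q)$ for the finitely many generators $q$ of these cones. Generators with a zero entry give $v_q=0$ and can be omitted.

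Now let $\mu$ be a nucleus of $\mathcal C_w$. By Theorem 3.1(ii) and Lemma 3.2, it is concentrated on an interval of length at most $M$. It also has $U_M$ as a convolution factor, so it is a translate of $U_M$. By (4) and left-continuity, $v_q(s+M)-v_q(s)$ is thus nondecreasing for every $q$.

If only one size $u$ is used, this difference is also periodic on $\mathbb R_+$. It is then constant there, which forces $u\mid M$.

Suppose that two sizes $u<u'$ have greatest common divisor $g<u$. Give them prices $u$ and $u'$, and make the other types redundant. Since $M$ is a common multiple of $u$ and $u'$, both $M$ and $M+g$ are nonnegative integer combinations of them. Hence
$$v_q(M+g)-v_q(g)=M+g-u<M=v_q(M)-v_q(0),$$
a contradiction. □

## 4 Pure integer models without a nucleus

In this section $r=\infty$. We identify a series $\sum_kR_kx^k$ with the measure $\sum_kR_k\delta_k$.

Put $a_k=v(k+1)-v(k)$ and $a(x)=\sum_{k\ge0}a_kx^k$. By Lemma 2.1(ii), $(1-x^N)a(x)$ is a polynomial whose value at $1$ is $\lambda N$. We can therefore write
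$$\lambda^{-1}(1-x)a(x)=\frac{\beta(x)}{\alpha(x)},$$
with coprime real polynomials satisfying $\alpha(1)=\beta(1)=1$.

By (4), $(v*U_1)''$ is the measure $(1-x)a(x)$. So $K(U_1*\alpha)=\beta$, and (2) gives
$$K(U_1*\alpha*R)=\beta*R\tag{9}$$
for every finite signed measure $R$ with finite first absolute moment.

It follows that $K$ is injective on such measures. Indeed, if $KR=0$, then (2) and (9) give $\beta*R=0$, and Fourier transformation gives $R=0$.

**Lemma 4.1** *If $\mathcal C(v)$ has no nucleus, there is a real, exponentially decaying sequence $R$ on $\mathbb Z$ such that $\beta*R\ge0$, while $\alpha*R$ has a negative entry.*

PROOF. First suppose that $\beta$ has no zero on the unit circle. Let $R$ be the Laurent series of $1/\beta$ on that circle, so that $\beta*R=\delta_0$. If $\alpha*R\ge0$, then $U_1*\alpha*R$ is a nucleus by (9) and Theorem 3.1. Hence $\alpha*R$ has a negative entry.

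Now let $\beta(\omega)=0$ with $|\omega|=1$. Then $\alpha(\omega)\ne0$, and we define
$$R_k=e^{-\varepsilon|k|}\Big(1-2\,\mathrm{Re}\,\frac{\omega^{-k}}{\alpha(\omega)}\Big).$$
For a fixed real polynomial $\pi$ we have, uniformly in $k$,
$$(\pi*R)_k=e^{-\varepsilon|k|}\Big(\pi(1)-2\,\mathrm{Re}\,\frac{\omega^{-k}\pi(\omega)}{\alpha(\omega)}+O(\varepsilon)\Big).$$
For small $\varepsilon$ this gives $\beta*R\ge0$ and $(\alpha*R)_0<0$. □

The negative entries of $\alpha*R$ can be compensated by mass placed on a translate of $\mathbb Z$. The amount of translation is a free real parameter, and this is what rules out countable families.

**Theorem 4.1** *If a pure integer model has no nucleus, then no countable family generates $\mathcal C(v)$.*

PROOF. Take $R$ from Lemma 4.1 and put $R'_k=Ce^{-\varepsilon'|k|}$. Choose $\varepsilon'>0$ below the decay rate of $R$, and so small that $\beta*R'\ge0$ and $\alpha*R'\ge R'/2$. For $t\in(0,1)$ define
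$$\nu_t=U_1*\alpha*(R+\tau_tR').$$
Its density at $s$ is $(\alpha*R)_{\lfloor s\rfloor}+(\alpha*R')_{\lfloor s-t\rfloor}$. For large $C$ this is positive for all $s$ and $t$. By (9),
$$K\nu_t=\beta*R+\tau_t(\beta*R')\ge0.$$
So $\nu_t$ is a positive multiple of a law in $\mathcal C(v)$, and $K\nu_t$ is concentrated on $\mathbb Z\cup(t+\mathbb Z)$.

Suppose that a countable family $(\mu_i)$ generates $\mathcal C(v)$. Choose $t\in(0,1)$ so that no two atoms of any one $K\mu_i$ differ by $t$ modulo $1$. This excludes only countably many values. Write $\nu_t=\sum_i\mu_i*G_i$, omitting terms with $G_i=0$. By (3) and monotone convergence,
$$K\nu_t=\sum_iK\mu_i*G_i.\tag{10}$$

Thus some translate of each $K\mu_i$ is concentrated on $\mathbb Z\cup(t+\mathbb Z)$. By the choice of $t$, it is concentrated on one of these two cosets. After translating $\mu_i$ and $G_i$ in opposite directions, we may assume that every $K\mu_i$ is concentrated on $\mathbb Z$. Restricting (10) to $\mathbb Z$ then gives
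$$\beta*R=K\nu',\qquad\text{where }\nu':=\sum_i\mu_i*(G_i|_{\mathbb Z})\ge0.$$
By (9) and injectivity, $\nu'=U_1*\alpha*R$. This measure has negative density on an interval, a contradiction. □

## 5 One batch type and a continuous variable

Let $n=1$ and $r<\infty$, and put $\theta=q_1/(rw_1)\in(0,1)$. After scaling,
$$v(s)=\min\{y_0+\theta y_1:\ y_0+y_1\ge s,\ y_0\in\mathbb R_+,\ y_1\in\mathbb Z_+\}.$$
By Theorem 3.2, this model has a nucleus only if $1/\theta$ is an integer. We now describe $\mathcal C(v)$ for every $\theta$.

Here $v'_+$ is the indicator function of $\mathbb Z_++[0,\theta)$. Hence $\theta K\nu=S-\tau_\theta S$, where $S:=\sum_{k\ge0}\tau_k\nu$. By Lemma 2.2, a law $\nu$ with finite mean belongs to $\mathcal C(v)$ if and only if
$$S\ge\tau_\theta S.\tag{11}$$

### 5.1 Description of the convexifying distributions

**Definition 5.1** An *Apéry set* is a Borel set $\Delta\subset\mathbb R$ with $\Delta+\theta\subset\Delta+\mathbb Z_+$ that has the following form.

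(i) If $\theta=p/m$ in lowest terms, $\Delta$ consists of $m$ points of one coset of $\frac1m\mathbb Z$, pairwise incongruent modulo $1$.

(ii) If $\theta$ is irrational, $\Delta$ contains exactly one point of every coset of $\mathbb Z$, and so has Lebesgue measure one.

We write $\mu_\Delta$ for the uniform law on $\Delta$.

The name is borrowed from the theory of numerical semigroups.

**Theorem 5.1** *For a law $\nu$ with finite mean, the following are equivalent.*

(a) *$\nu\in\mathcal C(v)$.*

(b) *There are random variables $\zeta$ and $Y$, possibly dependent, with $Y\in\mathbb Z_+$, such that $\zeta$ and $\zeta+\theta-Y$ both have law $\nu$.*

(c) *$\nu$ is a mixture of laws $\mu_\Delta$ of Apéry sets.*

PROOF. *(b) implies (a).* Put $\zeta'=\zeta+\theta-Y$. For a bounded Borel set $I$,
$$S(I)=\mathbb E\sum_{k\ge0}1_I(\zeta'+k)\ \ge\ \mathbb E\sum_{k\ge Y}1_I(\zeta'+k)=(\tau_\theta S)(I).$$
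This is (11). The computation does not use finiteness of the mean.

*(c) implies (a).* Map $s\in\Delta$ to the point of $\Delta$ congruent to $s+\theta$ modulo $1$. This map preserves $\mu_\Delta$ and has the form $s\mapsto s+\theta-Y(s)$ with $Y(s)\in\mathbb Z_+$. So each $\mu_\Delta$ satisfies (11), and this inequality passes to mixtures.

*(a) implies (b) and (c).* Let $\sigma=\sum_{k\in\mathbb Z}\tau_k\nu$. Translating (11) by $-k$ and letting $k\to\infty$ gives $\sigma\ge\tau_\theta\sigma$. Both measures are $1$-periodic with mass one per period, so they are equal. Thus $\sigma$ is invariant under the countable group $H=\mathbb Z+\theta\mathbb Z$. In particular,
$$\sigma=\mathrm{Leb}\ \text{ if $\theta$ is irrational},\qquad \sigma\text{ is $\tfrac1m$-periodic if }\theta=p/m.\tag{12}$$

Let $f\ge0$ be a Borel density of $\nu$ with respect to $\sigma$. Then $\gamma(s)=\sum_{k\ge0}f(s-k)$ is a density of $S$. For $\sigma$-almost every $s$ we have
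$$\sum_{k\in\mathbb Z}f(s+k)=1,\qquad\gamma(s+\theta)\ge\gamma(s).$$
The exceptional points lie in an $H$-invariant Borel null set. On that set we redefine $f$ as $1_{[0,1)}$, after which both relations hold everywhere.

For $0<u<1$ define
$$\Delta_u=\{s:\gamma(s-1)\le u<\gamma(s)\}.$$
Along each coset of $\mathbb Z$ the function $\gamma$ increases from $0$ to $1$. So $\Delta_u$ contains exactly one point of each coset, and $\Delta_u+\mathbb Z_+=\{\gamma>u\}$. Consequently $\Delta_u+\theta\subset\Delta_u+\mathbb Z_+$. Since $f(s)=\gamma(s)-\gamma(s-1)=\int_0^11_{\Delta_u}(s)\,du$, we obtain
$$\nu=\int_0^1\sigma|_{\Delta_u}\,du.\tag{13}$$

For irrational $\theta$, this is (c). For $\theta=p/m$, each set $\Delta_u\cap(t+\frac1m\mathbb Z)$ is an Apéry set. By (12), $\sigma|_{\Delta_u}$ is the mixture of the uniform laws on these sets, with $t$ distributed according to $m\,\sigma|_{[0,1/m)}$. This gives (c) again.

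Finally, draw $u$ uniformly from $(0,1)$, and independently draw $V$ from $\sigma|_{[0,1)}$. Let $\zeta$ and $\zeta'$ be the points of $\Delta_u$ congruent to $V$ and $V+\theta$. By (13) and the invariance of $\sigma$, both have law $\nu$. Moreover $\zeta+\theta-\zeta'\in\mathbb Z_+$, which proves (b). □

Part (b) says that the convexifying laws are the stationary laws of a stock that gains $\theta$ units per period and loses only whole batches. Reversing time shows that $\mathcal C(v)$ is invariant under reflection. So the theorem applies equally to the law of $\xi$.

### 5.2 The number of generators

**Theorem 5.2**

(i) *If $\theta=p/m$ in lowest terms, the smallest generating family of $\mathcal C(v)$ has exactly*
$$\frac1{p+m}\binom{p+m}{p}$$
*members. Up to translation, these are the uniform laws on the sets*
$$\{\,i\theta-(k_1+\dots+k_i):\ i=1,\dots,m\,\},\qquad k\in\mathbb Z_+^m,\quad k_1+\dots+k_m=p,\tag{14}$$
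*with one $k$ taken from each class of cyclic rotations.*

(ii) *If $\theta$ is irrational, no countable family generates $\mathcal C(v)$.*

PROOF. Let $\Delta$ be a bounded Apéry set. A law in $\mathcal C(v)$ that is concentrated on $\Delta$ equals the restriction of its periodization $\sigma$ to $\Delta$. By (12), it is therefore $\mu_\Delta$.

If $\mu_\Delta=\sum_i\mu_i*G_i$ with $\mu_i\in\mathcal C(v)$, then a translate of some $\mu_i$ is concentrated on $\Delta$, and hence equals $\mu_\Delta$. So every generating family contains a translate of $\mu_\Delta$.

(i) By this observation and Theorem 5.1(c), it remains to count Apéry sets up to translation. Choose $x_0\in\Delta$, and let $x_i$ be the point of $\Delta$ congruent to $x_0+i\theta$. Then $x_1,\dots,x_m$ exhaust $\Delta$, and $x_m=x_0$. By Definition 5.1,
$$x_i=x_{i-1}+\theta-k_i\quad\text{with }k_i\in\mathbb Z_+,$$
and summation gives $\sum_ik_i=p$. Conversely, each such vector $k$ defines an Apéry set through (14).

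A different choice of $x_0$ rotates $k$ cyclically. The $m$ rotations are distinct, because $p$ and $m$ are coprime. So the number of translation classes is
$$\frac1m\binom{p+m-1}{m-1}=\frac1{p+m}\binom{p+m}{p}.$$

(ii) For $0<t<\theta$ put $E_t=\mathbb Z_++\theta\mathbb Z_++[0,t)$. This subset of $\mathbb R_+$ is closed under adding $1$ and $\theta$. It contains a half-line, because the multiples of $\theta$ are dense modulo $1$. Hence $E_t\setminus(E_t+1)$ is a bounded Apéry set. Its intersection with $(-\infty,\theta)$ is $[0,t)$. So the uniform laws on these uncountably many sets are not translates of one another. □

**Remark 5.1** The count in (i) is the known count of modules over the semigroup $\langle p,m\rangle$ up to translation [2], and of partitions that are both $p$-cores and $m$-cores [1]. The new point is that these objects are the generators of $\mathcal C(v)$.

**Corollary 5.1** *If $\theta$ is irrational, every law in $\mathcal C(v)$ has a density bounded by $1$. If $\theta=p/m$ in lowest terms, every law in $\mathcal C(v)$ has at least $m$ support points, and those with exactly $m$ are the laws $\mu_\Delta$.*

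PROOF. Both statements follow from Theorem 5.1(c). □

**Example 5.1** For $\theta=2/3$ there are two generators: the uniform laws on $\{0,\frac13,\frac23\}$ and on $\{0,\frac23,\frac43\}$. For $\theta=(m-1)/m$ the counts are the ordinary Catalan numbers. A batch discount of ten percent, $\theta=9/10$, already requires $4862$ generators. ◁

## 6 Concluding remarks

Among the models (1), the nucleus found in [7] has an analogue precisely for chains. In those models it transforms the value function exactly into its LP relaxation. For pure integer models the only alternative is a class that is not countably generated. For one batch type with a continuous variable, the number of generators is a rational Catalan number if $\theta$ is rational, and no countable family suffices otherwise. Together these results cover every pure integer model (1) and every model (1) with two variables.

One case is only partly settled. For a continuous variable combined with two or more non-redundant batch types, Theorem 3.2 decides whether a nucleus exists. If there is none, we do not know whether finitely many generators can suffice. We have also not treated non-separable models with several constraints, or integer variables with coefficients of both signs.

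## A Appendix

### A.1 Proof of Lemma 3.1

PROOF. Choose $\delta\in(0,1)$, $\eta>0$ and $L$ such that each law $\kappa$ gives mass at least $\eta$ to each of two subsets of $[-L,L]$ that are more than $2\delta$ apart. Define
$$G(s)=\begin{cases}(1+|s|)^{-3},&|s|>\delta,\\-\varepsilon,&|s|\le\delta.\end{cases}$$
For every $s$, at least one of the two subsets misses $[s-\delta,s+\delta]$. Therefore
$$(\kappa*G)(s)\ge\eta\,(1+L+|s|)^{-3}-\varepsilon\,\kappa([s-\delta,s+\delta]).$$
By Markov's inequality,
$$\kappa([s-\delta,s+\delta])\le(1+|s|)^{-3}\int(2+|y|)^3\,\kappa(dy).$$
So for small $\varepsilon>0$ we have $\kappa*G\ge0$ for all the given laws, and $\int G>0$. Normalizing $G$ completes the proof. □

### A.2 Proof of Lemma 3.4

PROOF. By Lemma 3.2, $\mu$ is concentrated on $[0,N)$.

*The case $r=\infty$.* We have $dv=\sum_{k\ge0}a_k\delta_k$ with $a_k=v(k+1)-v(k)$ and $a_0>0$. Put
$$a(x)=\sum_ka_kx^k,\qquad\pi(x)=\frac{a_0}{\lambda}\sum_{k=0}^{N-1}\mu([k,k+1))\,x^k.$$
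Evaluating (5) on the intervals $[k,k+1)$ gives $a(x)\pi(x)/a_0=1/(1-x)$. By Lemma 2.1(ii), $b(x):=(1-x^N)a(x)/a_0$ is a polynomial, and
$$b(x)\pi(x)=1+x+\dots+x^{N-1}.\tag{15}$$
So $e:=\deg b<N$, and the coefficients of $b$ are $b_k=a_k/a_0\ge0$ for $k<N$. Also $b_0=\pi_0=1$.

We now use the argument of Krasner and Ranulac [8]. The zeros of $b$ lie on the unit circle and differ from $1$. Hence $b$ is a product of factors $1+x$ and $1+cx+x^2$, so that $b_{e-i}=b_i$. The coefficient of $x^e$ in (15) gives $\sum_ib_i\pi_i=1$, and thus $b_i\pi_i=0$ for all $i\ge1$.

For $1\le k<N$ we have
$$b_k+\pi_k=1-\sum_{0<i<k}b_i\pi_{k-i}.$$
By induction, all $b_k$ and $\pi_k$ belong to $\{0,1\}$. The same then holds for the coefficients of $a(x)/a_0=b(x)/(1-x^N)$. The supports $A$ of $a$ and $P$ of $\pi$ have the required properties.

*The case $r<\infty$.* Let $X=\{s:v'_+(s)=r\}$. This is a locally finite union of intervals that are closed on the left and open on the right. Its first maximal interval is $[0,\ell)$, where $\ell<\infty$ because $\lambda<r$. Put $\bar\mu=(r/\lambda)\mu$. Taking right derivatives in $v*\mu=\lambda s^+$ gives
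$$\int1_X(s-y)\,\bar\mu(dy)=1,\qquad s\ge0.\tag{16}$$
The values $0\le s\le\ell$ show that the restriction of $\bar\mu$ to $[0,\ell]$ is $\delta_0+\delta_\ell$.

Call the intervals $[i\ell,(i+1)\ell)$ *blocks*. We prove by induction on $k\ge1$ that, on $[0,k\ell)$, the set $X$ is a union of blocks and $\bar\mu$ is a sum of unit atoms at multiples of $\ell$. This holds for $k=1$. If it holds for $k$, then for $s\in[k\ell,(k+1)\ell)$ equation (16) reads
$$1=1_X(s)+n_k+\bar\mu([k\ell,s]).$$
Here $n_k=\sum_{0<i<k}\bar\mu(\{i\ell\})1_X(s-i\ell)$ is a nonnegative integer that does not depend on $s$. So $1_X$ is nonincreasing on this block.

If $1_X$ is constant on the block, then $\bar\mu([k\ell,s])$ is constant and equal to $0$ or $1$. This completes the induction step.

Otherwise $k\ell\in X$, and $1_X$ drops at an interior point $t$ of the block, where $\bar\mu$ has a unit atom. At $s=(k+1)\ell$, the distinct atoms at $\ell$ and $t$ then each contribute $1$ to the left-hand side of (16). This is impossible.

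Thus $X=\ell A+[0,\ell)$ and $\bar\mu=\sum_{p\in P}\delta_{p\ell}$ for sets $A,P\subset\mathbb Z_+$, with $P$ finite and $1\in P$. Equation (16) says that $A\oplus P=\mathbb Z_+$. □
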